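# An Interior Point Algorithm for Smooth Variational Inequalities with Bounded Inverse Homotopy Jacobian: Condition Exponent 3/2 Instead of 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Yan traced the combined homotopy path of a variational inequality with the global linear ratio $1-cM^{-2}$, where $M$ bounds the inverse Jacobian on a $\beta$-cone neighborhood of the path. We keep their assumptions and add that the homotopy has a bounded Jacobian and a Lipschitz second derivative there. We then obtain the ratio $1-cM^{-3/2}$ and the iteration bound $O(M^{3/2}+\log\log(1/\epsilon))$. The constants depend only on $\beta$ and on the bounds for the derivatives. Monotonicity is not assumed. An iteration uses one Jacobian, one matrix factorization and $O(\log^3(2M))$ values of the homotopy, and no second derivative of the homotopy is evaluated. If the constraints are affine and the mapping has degree at most two, $M^{3/2}$ improves to $M\log(2M)$. The main tool is a dimension-free theorem on the holomorphic inverse of a real quadratic map.

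**Mathematics Subject Classifications:** 90C33, 90C51, 65H20, 65Y20

**Keywords:** variational inequality problems, combined homotopy, path following algorithm, global linear convergence, iteration complexity

## 1 Introduction

Let $g=(g_1,\dots,g_m)^T$ have smooth convex components on $R^n$. Put $X=\{x:g(x)\le0\}$ and $X^0=\{x:g(x)<0\}$, and let $F$ be a smooth map from an open set $U\supset X$ to $R^n$. The variational inequality problem (VIP) asks for $x^*\in X$ with

$$(x-x^*)^TF(x^*)\ge0\quad\text{for all }x\in X.\tag{1}$$

We write $w=(x,y)\in R^q$ with $q=n+m$, and $Y=\mathrm{diag}(y)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms it induces on linear and bilinear maps. Arithmetic is exact.

In 1999, Lin and Li [10] introduced, for a given $w^{(0)}\in X^0\times R^m_{++}$, the combined homotopy

$$H(w,\mu)=\begin{pmatrix}(1-\mu)(F(x)+\nabla g(x)y)+\mu(x-x^{(0)})\\ Yg(x)-\mu Y^{(0)}g(x^{(0)})\end{pmatrix}=0.\tag{2}$$

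Xu, Yu and Feng [16] extended the method to unbounded sets. In 2010, Fan and Yan [8] followed the path of (2) by damped Newton steps in a $\beta$-cone neighborhood. Suppose that on this neighborhood the inverse Jacobian is bounded by $M$ and the second derivative by $C$. Their main theorem gives the linear ratio $1-c\beta/(CM^2)$, and hence $O(\beta^{-1}CM^2\log(1/\epsilon))$ iterations. Global linear and local superlinear convergence for a non-interior continuation method was proved by Hien and Chua [9].

The factor $CM^2$ also governs the global bounds of Nesterov [13] and of Polyak and Tremba [14] for nonlinear equations with a bounded inverse Jacobian. With more smoothness one can instead minimize the residual, whose gradient has norm at least of order $1/M$. The known bounds for finding stationary points then translate as follows.

| Information used | Dependence on $M$ |
|---|---|
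| Hessians of the merit function [5] | $M^{3/2}$ |
| Gradients, with Hessians from finite differences [7] | $q^{1/2}M^{3/2}$ |
| Gradients, dimension-free bound [3] | $M^{7/4}$, or $M^{5/3}$ with one more order of smoothness |

For general smooth functions in high dimension, no deterministic gradient method has an exponent below $8/5$ [4]. Much better rates are available for monotone problems [1, 17], but they rely on monotonicity.

In this paper, we reach the exponent $3/2$ with the information used in [8], without monotonicity and without a factor depending on the dimension. Suppose in addition that $\|H_w\|\le L$ and that $H_{ww}$ is Lipschitz in $w$ with constant $K$ on the neighborhood. Then our algorithm needs

$$O\Big(K^{1/2}M^{3/2}+CM+\frac{LM}{\beta}\log\frac{8CM^2}{\beta}+\log\log\frac1\epsilon\Big)\tag{3}$$

iterations, and all iterates are interior points. It does not need to know $M$, $L$, $C$ or $K$. To our knowledge, this exponent is new for dimension-free methods using only Jacobians and function values, even in the case of nonlinear equations.

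The algorithm replaces the Newton line by a truncated power series computed with one factorization. Such predictors are well known in interior point methods [12] and in continuation for quadratic systems [6]. The superlinear final phase is also standard. The new ingredient is Lemma 2, which bounds the radius of convergence of the series without using the size of the quadratic term. It exploits nonsingularity on a whole ball, whereas the analysis in [8] uses it only at the iterates.

Section 2 describes the neighborhood and the algorithm. Section 3 proves the convergence results. Section 4 discusses examples and the limits of the analysis.

## 2 Algorithm

Put $\beta_0=\min_i|y_i^{(0)}g_i(x^{(0)})|$, and fix $\beta\in(0,1]$ with $\beta<\beta_0$. The $\beta$-cone neighborhood is

$$\mathcal N(\beta)=\{(w,\mu)\in X^0\times R^m_{++}\times(0,1]:\ \|H(w,\mu)\|\le\beta\mu\}.$$

We include the sign conditions in the definition, because the residual inequality alone also allows $y_i<0<g_i(x)$. The first lemma is a variant of [8, Lemma 1].

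**Lemma 1**

(a) *If $y\ge0$, $\mu\in(0,1]$ and $\|H(w,\mu)\|\le\beta\mu$, then $(w,\mu)\in\mathcal N(\beta)$.*

(b) *Let $p(t)=(w(t),\mu(t))$, $0\le t\le1$, be a continuous curve in $R^q\times(0,1]$ with $p(0)\in\mathcal N(\beta)$. Suppose that $\|H(p(t))\|<\beta\mu(t)$ whenever $p([0,t])\subset\mathcal N(\beta)$. Then the whole curve lies in $\mathcal N(\beta)$.*

**Proof.** The second block of (2) gives $y_ig_i(x)\le\mu(\beta-\beta_0)<0$. Together with $y\ge0$, this proves (a).

By (a), $\mathcal N(\beta)$ is closed in $R^q\times(0,1]$. Each of its points with $\|H\|<\beta\mu$ is an interior point relative to this set. Hence the set of $t$ with $p([0,t])\subset\mathcal N(\beta)$ is nonempty, closed and open in $[0,1]$. This proves (b). ∎

Let $G(w,\mu)=(H(w,\mu),\mu)$. Since $H$ is affine in $\mu$, its partial derivative $H_\mu(w)=H(w,1)-H(w,0)$ depends only on $w$.

**Algorithm 2.1 (path following with a series predictor)**

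**Step 0 (Initialization)** Choose $\epsilon\ge0$. Set $k=0$ and $\mu_0=1$.

**Step 1 (Termination Criterion)** Stop if $\mu_k<\epsilon$.

**Step 2 (Linearization)** Write $(w,\mu)=(w^{(k)},\mu_k)$. Compute $h=H(w,\mu)$, $H_\mu(w)$ and $J=H_w(w,\mu)$, and factorize $J$.

**Step 3 (Backtracking)** For $j=0,1,2,\dots$, perform the following trial. Put $\ell=2j+1$ and

$$\Delta=\begin{cases}\mu-\min\{\mu/2,\mu^{3/2}\},&j=0,\\ 2^{-j}\mu,&j\ge1,\end{cases}\qquad \theta=\min\Big\{1,\frac{\Delta}{\|h\|}\Big\},\qquad v=-\theta h+\Delta H_\mu(w),$$

with $\theta=1$ if $h=0$. Compute

$$c_1=J^{-1}v,\qquad c_s=-\frac12J^{-1}\sum_{i=1}^{s-1}D(c_i,c_{s-i}),\quad s=2,\dots,\ell,\tag{4}$$

where

$$D(a,b)=\ell^2\Big[H\big(w+\tfrac{a+b}{\ell},\mu\big)-H\big(w+\tfrac a\ell,\mu\big)-H\big(w+\tfrac b\ell,\mu\big)+h\Big].$$

Test first $z=c_1$ and then $z=c_1+\dots+c_\ell$ for

$$(w+z,\mu-\Delta)\in\mathcal N(\beta/2).\tag{5}$$

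A candidate that requires a value of $F$ outside $U$ is discarded. At the first success, set $w^{(k+1)}=w+z$, $\mu_{k+1}=\mu-\Delta$ and $k:=k+1$, and go to Step 1.

**Assumption 1** *On $\mathcal N(\beta)$ the Jacobian $G'$ is nonsingular and $\|G'^{-1}\|\le M$.*

**Remark 1** This combines Assumptions 1 and 2 of [8]. The block form of $G'^{-1}$ shows that $M\ge1$ and

$$\|H_w^{-1}\|\le M,\qquad\|H_w^{-1}H_\mu\|\le M\quad\text{on }\mathcal N(\beta).\tag{6}$$

**Remark 2** By Lemma 1(a), test (5) requires only the residual and the signs of $y$.

## 3 Global linear convergence

We begin with a property of quadratic maps. Its proof uses the following standard fact about the Brouwer degree (see [15]). Let $\Omega\subset\mathbb C^q$ be a bounded domain, and let $f$ be a holomorphic map from a neighborhood of $\overline\Omega$ to $\mathbb C^q$ with no zero on $\partial\Omega$. Then $\deg(f,\Omega,0)=1$ if and only if $f$ has exactly one zero in $\Omega$ and its Jacobian there is nonsingular.

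**Lemma 2** *Let $P(z)=Jz+\frac12Q[z,z]$, where $J$ is a real $q\times q$ matrix and $Q:R^q\times R^q\to R^q$ is symmetric and bilinear. Extend $P$ to $\mathbb C^q$ as a polynomial map. Let $r>0$, and suppose that $P'(a)$ is nonsingular for every real $a$ with $\|a\|\le r$. Define a norm on $\mathbb C^q$ by*

$$|v|_r=\max\{\|P'(a)^{-1}v\|:\ a\in R^q,\ \|a\|\le r\}.$$

*Then there is a holomorphic map $\Psi$ on $\{v\in\mathbb C^q:|v|_r<r/12\}$ such that*

$$P(\Psi(v))=v,\qquad\Psi(0)=0,\qquad\|\Psi(v)\|\le r.$$

**Proof.** For real $a$ and $b$ we have

$$\operatorname{Im}P(a+\mathrm ib)=P'(a)b,\qquad P(a)=P'(a/2)a.\tag{7}$$

The second identity is the midpoint formula familiar from the quadratic case of the Jacobian conjecture [2]. Let

$$\Omega=\{a+\mathrm ib:\|a\|<r,\ \|b\|<r\},\qquad\varphi(z)=1-z^Tz/r^2,$$

where $z^Tz$ involves no conjugation. For $|v|_r<r/3$, we first solve the auxiliary equation

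$$P(z)=\varphi(z)v.\tag{8}$$

We claim that (8) has no solution on $\partial\Omega$. Let $z=a+\mathrm ib\in\overline\Omega$ be a solution. Since $P'(a)$ is real, (7) gives $b=\operatorname{Im}(\varphi(z)P'(a)^{-1}v)$. Therefore

$$\|b\|\le|\varphi(z)|\,|v|_r.\tag{9}$$

As $|\varphi|\le3$ on $\overline\Omega$, we get $\|b\|<r$. If $\|a\|=r$, then

$$\varphi(z)=(\|b\|^2-2\mathrm i\,a^Tb)/r^2,\qquad|\varphi(z)|\le3\|b\|/r.$$

Now (9) forces $b=0$. It follows that $\varphi(z)=0$ and $P'(a/2)a=P(a)=0$. Thus $a=0$, which contradicts $\|a\|=r$. The claim is proved.

For $v=0$, relations (7) and (9) show that $z=0$ is the only solution in $\Omega$, and the Jacobian there is $J$. Hence the degree is one. By the claim, it remains one along the homotopy $P-t\varphi v$, $0\le t\le1$. So for every $|v|_r<r/3$, equation (8) has exactly one solution $Z(v)\in\Omega$, with nonsingular Jacobian.

The implicit function theorem shows that $Z$ is holomorphic. Also $Z(0)=0$ and $\|Z\|\le\sqrt2\,r$. The Schwarz lemma, applied on complex lines through $0$, gives

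$$\|Z(v)\|\le3\sqrt2\,|v|_r.$$

It remains to remove the factor $\varphi$. Let $|v|_r<r/12$ and $|\tau-1|\le1/2$. Then $|\tau v|_r<r/8$, so $\|Z(\tau v)\|^2<9r^2/32$. Consequently,

$$\big|[\tau\varphi(Z(\tau v))-1]-[\tau-1]\big|<\frac32\cdot\frac9{32}<\frac12.$$

By Rouché's theorem, the equation $\tau\varphi(Z(\tau v))=1$ has exactly one root $\tau(v)$ in $|\tau-1|<1/2$, and this root is simple. Hence $\tau(v)$ is holomorphic in $v$. The map $\Psi(v)=Z(\tau(v)v)$ has the required properties. ∎

If $\|P'(a)^{-1}\|\le M$ on the ball, Lemma 2 gives the inverse series the radius $r/(12M)$, however large $Q$ is. The usual majorant argument gives a radius of order $1/(\|Q\|M^2)$.

We now state the smoothness conditions.

**Assumption 2** *$H$ is twice continuously differentiable in $(w,\mu)$, and $\|H''\|\le C$ on $\mathcal N(\beta)$, where $C\ge1$.*

**Assumption 3** *There are $L\ge1$ and $K\ge0$ such that $\|H_w\|\le L$ on $\mathcal N(\beta)$ and*

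$$\|H_{ww}(w,\mu)-H_{ww}(w',\mu)\|\le K\|w-w'\|$$

*whenever the segment from $(w,\mu)$ to $(w',\mu)$ lies in $\mathcal N(\beta)$.*

Assumption 2 is the bound used in [8, Lemma 2]; our $C$ plays the role of the product $\sqrt{n+m}\,C$ there. Assumption 3 is additional. Both hold if $\mathcal N(\beta)$ is bounded, $F$ is of class $C^3$ and $g$ is of class $C^4$.

Define

$$\bar\Delta(\mu)=\min\Big\{\frac{\beta\mu}{800LM},\ \frac1{800CM},\ \frac1{4000K^{1/2}M^{3/2}}\Big\},\tag{10}$$

where the last entry is omitted if $K=0$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and consider a trial of Step 3 at a point $(w,\mu)\in\mathcal N(\beta/2)$.*

(a) *If $4CM^2\Delta^2\le\min\{\Delta,\beta(\mu-\Delta)\}$, then $z=c_1$ satisfies (5), and $\|c_1\|\le2M\Delta$.*

(b) *If Assumption 3 also holds, $j\ge1$ and $\Delta\le\bar\Delta(\mu)$, then all the vectors in (4) are defined, and $z=c_1+\dots+c_\ell$ satisfies (5).*

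**Proof.** Both parts use the implication

$$E\le\tfrac12\min\{\Delta,\beta(\mu-\Delta)\}\quad\Longrightarrow\quad(1-\theta)\|h\|+E\le\tfrac12\beta(\mu-\Delta).\tag{11}$$

It is clear if $\theta=1$. Otherwise $(1-\theta)\|h\|=\|h\|-\Delta\le\beta\mu/2-\Delta$, and it follows from $\beta\le1$.

(a) We have $G'(w,\mu)(c_1,-\Delta)=(-\theta h,-\Delta)$ and $\theta\|h\|\le\Delta$. Hence $\|(c_1,-\Delta)\|\le2M\Delta$. Put $p(t)=(w+tc_1,\mu-t\Delta)$ and $E=2CM^2\Delta^2$. If $p([0,t])\subset\mathcal N(\beta)$, Taylor's formula and (11) give

$$\begin{aligned}\|H(p(t))\|&\le(1-t\theta)\|h\|+t^2E\\&\le(1-t)\|h\|+t\big[(1-\theta)\|h\|+E\big]\le\tfrac12\beta(\mu-t\Delta).\end{aligned}$$

By Lemma 1(b), this holds up to $t=1$, which proves (a).

(b) Put $r=200M\Delta$. By (10),

$$Lr\le\beta\mu/4,\qquad Cr\le1/4,\qquad MKr^2\le1/400.\tag{12}$$

*The quadratic model.* Let $\|a\|\le r$. As long as the segment $(w+ta,\mu)$ stays in $\mathcal N(\beta)$, its residual is at most $\beta\mu/2+Lr<\beta\mu$. By Lemma 1(b),

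$$(w+a,\mu)\in\mathcal N(\beta)\quad\text{for all }\|a\|\le r.\tag{13}$$

Put $Q=H_{ww}(w,\mu)$ and $P(z)=Jz+\frac12Q[z,z]$. For $\|a\|\le r$, Assumption 3 gives

$$\|H_w(w+a,\mu)-P'(a)\|\le Kr^2/2.$$

By (6) and (12), $P'(a)$ is nonsingular, and

$$\|P'(a)^{-1}u\|\le2\|H_w(w+a,\mu)^{-1}u\|\quad\text{for all }u\in\mathbb C^q.$$

Thus Lemma 2 applies, and $|u|_r\le2M\|u\|$. Since $\|H_\mu(w+a)-H_\mu(w)\|\le Cr$, the second bound in (6) gives $|H_\mu(w)|_r\le2M(1+Cr)\le3M$. Therefore

$$|v|_r\le5M\Delta=r/40.\tag{14}$$

*The coefficients.* If $\|a\|+\|b\|\le r$, then

$$D(a,b)=\int_0^1\!\!\int_0^1H_{ww}\big(w+(t_1a+t_2b)/\ell,\mu\big)[a,b]\,dt_1dt_2,$$

and so

$$\|D(a,b)-Q[a,b]\|\le\frac K{2\ell}(\|a\|+\|b\|)\|a\|\|b\|.\tag{15}$$

Rewrite (4), for $s\ge2$, as

$$Jc_s+\frac12\sum_{i=1}^{s-1}Q[c_i,c_{s-i}]=e_s,\qquad e_s=\frac12\sum_{i=1}^{s-1}\big(Q[c_i,c_{s-i}]-D(c_i,c_{s-i})\big).\tag{16}$$

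We prove by induction that $c_s$ is defined and

$$\|c_s\|\le2^{-s}r,\qquad s=1,\dots,\ell.\tag{17}$$

Assume this for all indices below $s$. By (13), the points needed to compute $c_s$ lie in $\mathcal N(\beta)$, so $c_s$ is defined. For $2\le d\le s$, (15) gives

$$\|e_d\|\le\frac{Kr^32^{-d}}{4\ell}\sum_{i=1}^{d-1}\big(2^{-i}+2^{-(d-i)}\big)\le\frac{Kr^32^{-d}}{2\ell}.\tag{18}$$

Let $v_s(t)=tv+\sum_{d=2}^se_dt^d$, where the sum is empty for $s=1$. For complex $t$ with $|t|\le2$, estimates (12), (14) and (18) yield

$$|v_s(t)|_r\le\frac r{20}+MKr^3\le\frac r{20}+\frac r{400}<\frac r{12}.$$

By Lemma 2, $\zeta(t)=\Psi(v_s(t))$ is holomorphic near this disk, with $\zeta(0)=0$ and $\|\zeta\|\le r$. Comparing coefficients in $P(\zeta(t))=v_s(t)$ gives the equation $Jc_1=v$ and the recursion (16) up to order $s$. Since $J$ is nonsingular, the first $s$ Taylor coefficients of $\zeta$ are $c_1,\dots,c_s$. Cauchy's estimate now gives (17) for the index $s$.

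*The new residual.* Let $z=c_1+\dots+c_\ell$. By (17), $\|z\|\le r$, so $w+z\in X^0\times R^m_{++}$ by (13). Summing (16), we obtain

$$P(z)=v+\sum_{s=2}^{\ell}e_s+\frac12\sum_{\substack{i,i'\le\ell\\ i+i'>\ell}}Q[c_i,c_{i'}].$$

Since $\ell\ge3$, the first sum has norm at most $Kr^3/12$. The last term has norm at most

$$\tfrac12Cr^2\ell2^{-\ell}\le\tfrac12Cr^22^{-j}=\frac{Cr^2\Delta}{2\mu}\le\frac\Delta{32}.$$

Here we used $2j+1\le2^{j+1}$, $r\le\mu/4$ and $Cr\le1/4$.

Next, $\|H(w+z,\mu)-h-P(z)\|\le Kr^3/6$, and

$$H(w+z,\mu-\Delta)=H(w+z,\mu)-\Delta H_\mu(w+z).$$

As $h+v-\Delta H_\mu(w)=(1-\theta)h$ and $Kr^3=200MKr^2\Delta\le\Delta/2$, it follows that

$$\|H(w+z,\mu-\Delta)-(1-\theta)h\|\le\frac{Kr^3}4+\frac\Delta{32}+Cr\Delta\le\frac\Delta8+\frac\Delta{32}+\frac\Delta4<\frac\Delta2.$$

Finally, $\Delta\le\beta\mu/800$ implies $\Delta\le\beta(\mu-\Delta)$. Hence (11) applies with $E=\Delta/2$ and gives (5). ∎

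We next bound the work in one iteration. Put $\Lambda=\log(8CM^2/\beta)$. From now on, the constants in $O(\cdot)$ are absolute.

**Theorem 2** *Under Assumptions 1 and 2, Algorithm 2.1 is well defined and all its iterates lie in $\mathcal N(\beta/2)$. An iteration uses one Jacobian, one factorization, $O(\Lambda^2)$ linear solves with that factorization, and $O(\Lambda^3)$ values of $H$.*

**Proof.** The initial point lies in $\mathcal N(\beta/2)$ because $H(w^{(0)},1)=0$. At any point of $\mathcal N(\beta/2)$, the matrix $J$ is nonsingular. If $2^{-j}\le\beta/(8CM^2)$, then

$$4CM^2\Delta^2\le\beta\mu\Delta/2\le\min\{\Delta,\beta(\mu-\Delta)\}.$$

By Theorem 1(a), Step 3 therefore ends with $j\le\lceil\log_2(8CM^2/\beta)\rceil$. The next iterate lies in $\mathcal N(\beta/2)$ by (5). Trial $j$ needs at most $2j+1$ solves and $O((j+1)^2)$ values of $H$. Summing over $j$ gives the counts. ∎

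We can now state the main result. Put $\mu_*=(\beta/(4CM^2))^2$, so that $\mu_*\le1/16$.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\{(w^{(k)},\mu_k)\}$ be the infinite sequence generated by Algorithm 2.1 without the termination test. For $0<\epsilon\le1/3$, let $N(\epsilon)$ be the first index $k$ with $\mu_k<\epsilon$.*

(i) *For all $k$, we have $(w^{(k)},\mu_k)\in\mathcal N(\beta/2)$ and $\mu_{k+1}\le\big(1-\frac{\beta}{16CM^2}\big)\mu_k$. Moreover,*

$$N(\epsilon)=O\Big(CM^2+M\sqrt{C/\beta}+\log\log\frac1\epsilon\Big).$$

(ii) *If Assumption 3 also holds, then $\mu_{k+1}\le(1-\rho)\mu_k$ for all $k$, where*

$$\rho=\min\Big\{\frac{\beta}{1600LM},\ \frac1{1600CM},\ \frac1{8000K^{1/2}M^{3/2}}\Big\},$$

*the last entry being omitted if $K=0$. Moreover,*

$$N(\epsilon)=O\Big(K^{1/2}M^{3/2}+CM+\frac{LM\Lambda}\beta+\log\log\frac1\epsilon\Big).$$

(iii) *The sequence $w^{(k)}$ converges to a point $w^*=(x^*,y^*)$, and $x^*$ solves the VIP (1). Once $\mu_k\le\mu_*$,*

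$$\mu_{k+1}=\mu_k^{3/2},\qquad\|w^{(k)}-w^*\|\le2M\mu_k.$$

**Proof.** We make two observations.

First, suppose that $0<\delta\le\mu/2$ and that every trial with $j\ge1$ and $\Delta\le\delta$ succeeds. Then the accepted value of $\Delta$ is at least $\delta/2$, because the trial values are nonincreasing and include all numbers $2^{-j}\mu$ with $j\ge1$.

Second, if $\mu\le\mu_*$, then trial $j=0$ has $\mu-\Delta=\mu^{3/2}$ and

$$4CM^2\Delta^2\le4CM^2\mu^2\le\beta\mu^{3/2}\le\Delta.$$

By Theorem 1(a), this trial succeeds with $z=c_1$. So after $\mu_k\le\mu_*$ is reached, $O(1+\log\log(1/\epsilon))$ further iterations suffice. It remains to count the iterations with $\mu_k>\mu_*$.

(i) The inclusion and the linear ratio follow from Theorem 2, its proof and the first observation. By Theorem 1(a), that observation also applies with

$$\delta=\min\Big\{\frac\mu2,\ \frac1{4CM^2},\ \sqrt{\frac{\beta\mu}{8CM^2}}\Big\}.$$

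Classify the iterations by the entry that attains this minimum.

- For the first entry, $\mu$ is multiplied by at most $3/4$. This happens $O(\Lambda)$ times while $\mu_k>\mu_*$.
- For the second entry, $\mu$ decreases by at least $1/(8CM^2)$. This happens at most $8CM^2$ times.
- For the third entry, $\sqrt\mu$ decreases by at least $\frac14\sqrt{\beta/(8CM^2)}$. This happens $O(M\sqrt{C/\beta})$ times.

Since $\Lambda=O(M\sqrt{C/\beta})$, the bound follows.

(ii) By Theorem 1(b) and the first observation,

$$\mu_k-\mu_{k+1}\ge\tfrac12\bar\Delta(\mu_k)\ge\rho\mu_k.$$

Classify the iterations by the entry that attains the minimum in (10). The second entry occurs at most $1600CM$ times, and the third at most $8000K^{1/2}M^{3/2}$ times. While $\mu_k>\mu_*$, the first occurs at most

$$1+\frac{1600LM}\beta\log\frac1{\mu_*}$$

times. Since $\log(1/\mu_*)\le2\Lambda$, the bound follows.

(iii) By (i), $\mu_k\le\mu_*$ for all large $k$. For these $k$, the second observation and Theorem 1(a) give $\mu_{k+1}=\mu_k^{3/2}$ and

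$$\|w^{(k+1)}-w^{(k)}\|\le2M(\mu_k-\mu_{k+1}).$$

Summation proves convergence and the error bound. The limit satisfies $x^*\in X$, $y^*\ge0$ and $H(w^*,0)=0$. For $x\in X$, convexity and $y_i^*g_i(x^*)=0$ give

$$(x-x^*)^TF(x^*)=-\sum_iy_i^*\nabla g_i(x^*)^T(x-x^*)\ge-\sum_iy_i^*g_i(x)\ge0.$$

Thus $x^*$ solves (1). ∎

Part (i) is of the same kind as the bounds in [13, 14]. It shows that the guarantee of [8] is retained, up to an absolute constant in the ratio, when Assumption 3 fails. The improvement of the exponent is part (ii).

## 4 Examples

The examples are analytical; no numerical experiments are reported.

**Example 4.1** Let every $g_i$ be affine, and let $F$ be a polynomial map of degree at most two. This includes the box-constrained test problems of [8, Example 5.4]. Then $H(\cdot,\mu)$ is quadratic, so $K=0$. Under Assumptions 1 and 2 and the bound $\|H_w\|\le L$, Theorem 3 gives

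$$N(\epsilon)=O\Big(CM+\frac{LM\Lambda}\beta+\log\log\frac1\epsilon\Big).$$

The dependence on $M$ is linear up to a logarithm. For linear complementarity problems, iteration bounds in terms of a different matrix parameter are studied in [11].

**Example 4.2** Let $\Phi:R^q\to R^q$ be twice continuously differentiable. Suppose that $\|\Phi'^{-1}\|\le M_0$, $\|\Phi'\|\le L$ and $\|\Phi''\|\le C$ everywhere, with $M_0,L,C\ge1$, and that $\Phi''$ is Lipschitz with constant $K$. Let $\|\Phi(w^{(0)})\|\le1$, and take

$$H(w,\mu)=\Phi(w)-\mu\Phi(w^{(0)}),\qquad\beta=1.$$

Define $\mathcal N(\beta)$ without sign conditions. Then Lemma 1(b) is immediate, and Assumptions 1–3 hold with $M=2M_0$.

Apart from these facts, the iteration bounds of Section 3 use only that $H$ is affine in $\mu$ and vanishes at $(w^{(0)},1)$. Since $\|\Phi(w^{(k)})\|\le\frac32\mu_k$, the algorithm reaches $\|\Phi\|\le\frac32\epsilon$ with the number of Jacobians given by (3). For fixed $L$, $C$ and $K$, this lowers the exponent of $M_0$ in the bounds of [13, 14] from $2$ to $3/2$ on this smoother class.

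**Example 4.3** Two small maps explain the exponents. Let $0<\sigma\le1$.

For $P(z)=(\sigma z_1,\ z_2-z_1^2)$, we have $\|P'^{-1}\|\le3/\sigma$ on the unit ball. The Newton step from $0$ for the equation $P(z)=(\Delta,0)$ leaves the residual $\Delta^2/\sigma^2$. It reduces the residual only if $\Delta<\sigma^2$, whereas the first two terms of the series solve the equation exactly.

For $f(z)=\sigma z+Kz^3/6$ with $K>0$, we have $f'\ge\sigma$ on the real line. The critical points are $\pm\mathrm i\sqrt{2\sigma/K}$, and the inverse branch through $0$ reaches them along the imaginary axis. Its Taylor series therefore has radius at most

$$\frac{2\sqrt2}{3}K^{-1/2}\sigma^{3/2}.$$

Thus Lemma 2 does not extend to cubic maps. Also, the last entry of (10) has the largest order that can be guaranteed for a convergent power series predictor, even one using exact derivatives of all orders. This limits a single step only. We do not know whether the exponent $3/2$ in the total iteration bound is optimal.
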